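# The Quadratic Assignment Problem with a Monotone Anti-Monge and a Benevolent Toeplitz Matrix: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burkard, Çela, Rote and Woeginger proved that the permutation $\langle 1,3,5,\ldots,6,4,2\rangle$ solves the Quadratic Assignment Problem whenever the first coefficient matrix is a monotone Anti-Monge matrix and the second is a benevolent Toeplitz matrix. We give a short, self-contained proof. It also covers their stronger theorem, in which rows and columns are permuted independently and the Toeplitz matrix has its smallest value on the diagonal.

The proof rests on two observations. First, the two families of extreme benevolent matrices become a single family once the indices may be placed on a circle with more than $n$ points. Second, the resulting problem on the circle is settled by one double count and the fact that a convex function lies below its chord. No exchange argument is needed, and the optimal value is never computed.

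## 1 Introduction

Let $A=(a_{ij})$ and $B=(b_{ij})$ be real $n\times n$ matrices, and let $S_n$ be the set of permutations of $\{1,\ldots,n\}$. The *Quadratic Assignment Problem* QAP$(A,B)$ asks for a permutation that attains

$$\min_{\pi\in S_n}\ \sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij}. \tag{1}$$

The problem is NP-hard in general. Burkard, Çela, Rote and Woeginger [2] showed that one fixed permutation is optimal for all monotone Anti-Monge matrices $A$ and all benevolent Toeplitz matrices $B$ (see Section 2 for the definitions). Their theorem implies a rearrangement inequality of Hardy, Littlewood and Pólya [6], as well as Supnick's theorem on the Traveling Salesman Problem [11]. For later extensions see Demidenko, Finke and Gordon [5] and Demidenko [4].

**Earlier proofs.** In [2] the theorem is reduced to the problem of selecting a $p\times q$ submatrix of $B$ with minimum sum. The matrix $B$ is decomposed into 0-1 matrices of two kinds, which are treated separately. For the first kind, a pair of diagonals far from the main diagonal, a deletion bound is compared with the value of the proposed solution. The second kind consists of circulants and takes most of the work. After four boundary cases, four lower bounds are derived and then evaluated in two parity cases.

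The circulants can be handled in other ways. Çela and Woeginger [3] use an exchange argument. Pruss [10] obtains a rearrangement inequality on the discrete circle by polarization, the reflection method of Baernstein and Taylor [1]. Recently, Ivanisvili and Zhang [9] proved a corresponding majorization theorem by comparing Lipschitz sequences with trapezoids. The shortest route to the full theorem that we can assemble from earlier work uses exchange or polarization for the circulants and keeps the separate argument of [2] for the first kind. (We have not been able to consult the full texts of [3, 4, 5]. Our description of [3] follows [2].)

**The present proof.** We make two simplifications. Lemma 3.3 splits a benevolent matrix along its level sets, and every piece turns out to be a submatrix of the same type of circulant, of some order $m\ge n$. Hence the first kind needs no argument of its own. Lemma 3.5 then deals with these circulants by a direct count. A proof by exchange or polarization has to show that each step does no harm, that the process stops, and that it stops at the claimed solution. The count replaces all three tasks.

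**Borrowed ideas.** The independent permutation of rows and columns, the decomposition of $A$, and the selection problem come from [2]. Measuring the excess of a sequence over a threshold is a standard device in majorization [7], and it is also used in [2]. The *statement* of Lemma 3.5 is equivalent to Theorem 3.2 of [9], where it is likewise combined with the monotonicity of the overlap of two arcs. Our proof of that lemma applies convexity to the distances between $t$-th neighbors on a circle, whose sum is fixed. Hubbard [8] used this device for the opposite purpose of finding the most evenly spread configuration. Finally, embedding a Toeplitz matrix in a larger circulant is familiar from numerical linear algebra. We do not know of an earlier use of the last two ideas for the present theorem. The proof below depends on no cited result.

## 2 The Main Result

Throughout, $n\ge2$. We use the terminology of [2].

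**Definition 2.1** A matrix $A$ is an *Anti-Monge matrix* if $a_{ij}+a_{rs}\ge a_{is}+a_{rj}$ whenever $i<r$ and $j<s$. It is *monotone* if all its rows and columns are non-decreasing. ∎

**Definition 2.2** A function $f\colon\{-n+1,\ldots,n-1\}\to\mathbb R$ *generates* the Toeplitz matrix with entries $b_{ij}=f(i-j)$. The function and the matrix are *benevolent* if

- (BEN1) $f(-i)=f(i)$ for all $i$,
- (BEN2) $f(1)\le f(2)\le\cdots\le f(\lfloor n/2\rfloor)$,
- (BEN3) $f(i)\le f(n-i)$ for $1\le i<n/2$. ∎

**Definition 2.3** The permutation $\pi^*=\langle1,3,5,\ldots,6,4,2\rangle$ takes the values $1,2,3,4,\ldots$ at the positions $1,n,2,n-1,\ldots$, respectively. ∎

**Theorem 2.4** (Burkard, Çela, Rote and Woeginger [2]) *If $A$ is a monotone Anti-Monge matrix and $B$ is a benevolent Toeplitz matrix, then $\pi^*$ is an optimal solution of* QAP$(A,B)$.

## 3 Proof of the Main Result

As in [2], we allow different permutations for the rows and the columns. For $\phi,\psi\in S_n$ put

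$$Z(\phi,\psi)=\sum_{i=1}^n\sum_{j=1}^n a_{\phi(i)\psi(j)}\,b_{ij}.$$

**Theorem 3.1** *Let $A$ be a monotone Anti-Monge matrix, and let $B$ be generated by a benevolent function $f$ with $f(0)\le f(1)$. Then $Z(\phi,\psi)\ge Z(\pi^*,\pi^*)$ for all $\phi,\psi\in S_n$.*

This contains Theorem 3.1 of [2], where $A$ and $f$ are non-negative and $f(0)=0$. It also implies Theorem 2.4 for every value of $f(0)$, because lowering $f(0)$ by $\gamma$ lowers every $Z(\pi,\pi)$ by the same amount $\gamma\sum_i a_{ii}$.

### 3.1 Reduction to a selection problem for stripes

**Definition 3.2** For integers $1\le u\le v\le n-1$, the *stripe* $T^{u,v}$ is the $n\times n$ matrix whose $(i,j)$ entry is $1$ if $u\le|i-j|\le v$, and $0$ otherwise. ∎

**Example 3.1** Let $n=8$. The benevolent function with $(f(0),\ldots,f(7))=(0,1,1,2,2,2,1,2)$ generates the matrix $T^{1,7}+T^{3,5}+T^{7,7}$. ∎

**Lemma 3.3** *The matrix $B$ of Theorem 3.1 is a constant matrix plus a non-negative linear combination of stripes $T^{u,v}$ with $u+v\ge n$.*

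**Proof.** For $1\le u\le x\le n-u$, conditions (BEN2) and (BEN3) give

$$f(u)\le f(\min\{x,n-x\})\le f(x). \tag{2}$$

The case $u=1$, together with $f(0)\le f(1)$, shows that $f(0)$ is the smallest value of $f$. Let $f(0)=\lambda_0<\lambda_1<\cdots<\lambda_s$ be the values of $f$, and put $L_k=\{x\ge0: f(x)\ge\lambda_k\}$. By (BEN1),

$$f(x)=\lambda_0+\sum_{k=1}^s(\lambda_k-\lambda_{k-1})\,\mathbf 1_{L_k}(|x|).$$

Split each $L_k$, $k\ge1$, into maximal intervals $\{u,\ldots,v\}$. Each of these has $u\ge1$ and contributes a stripe $T^{u,v}$. If $u+v<n$, then (2) with $x=v+1$ gives $v+1\in L_k$, contrary to maximality. ∎

For a matrix $M$ and index sets $P,Q$, let $M(P,Q)$ be the sum of the entries with row in $P$ and column in $Q$. For $1\le p\le n$ put

$$I_p=\{i:\pi^*(i)>n-p\}.$$

This set is obtained from $\{1,\ldots,n\}$ by deleting elements alternately at the left and the right end. It is therefore an interval of $p$ integers, and its midpoint $c_p$ is $\frac{n+1}2$ or $\frac{n+2}2$.

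**Lemma 3.4 (The selection lemma)** *Let $T=T^{u,v}$ with $u+v\ge n$, and let $P,Q\subseteq\{1,\ldots,n\}$ have sizes $p,q\ge1$. Then $T(P,Q)\ge T(I_p,I_q)$.*

The lemma is proved in Section 3.2. We first deduce the theorem from it.

**Proof of Theorem 3.1.** Put $\Delta_{kl}=a_{kl}-a_{k-1,l}-a_{k,l-1}+a_{k-1,l-1}$, where entries with an index $0$ are zero. Since $A$ is monotone and Anti-Monge, $\Delta_{kl}\ge0$ for $(k,l)\ne(1,1)$. From $a_{ij}=\sum_{k\le i,\,l\le j}\Delta_{kl}$ we obtain

$$Z(\phi,\psi)=\sum_{k=1}^n\sum_{l=1}^n\Delta_{kl}\;B\big(\{i:\phi(i)\ge k\},\,\{j:\psi(j)\ge l\}\big).$$

The term with $k=l=1$ does not depend on $\phi$ and $\psi$. By Lemmas 3.3 and 3.4, every other term is minimized by $\phi=\psi=\pi^*$. ∎

### 3.2 The selection problem on a circle

Place the *points* $1,\ldots,m$ clockwise at unit spacing on a circle of circumference $m$, and let $d$ denote the shortest distance along the circle. An *arc* is a set of consecutive points. We write $z^+=\max\{z,0\}$.

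**Lemma 3.5 (The window lemma)** *Let $1\le w<m$, and call the $m$ arcs with $w$ points windows. Let $P$ be any set of $p$ points and let $I$ be an arc of $p$ points. Then, for every integer $t\ge0$,*

$$\sum_{W}\big(|P\cap W|-t\big)^+\ \le\ \sum_{W}\big(|I\cap W|-t\big)^+,$$

*where both sums run over all windows.*

**Proof.** We may assume $t<p$, since otherwise both sides vanish. Call the $m-p$ points outside $P$ *holes*. From each point of $P$, walk clockwise until $t$ further points of $P$ have been reached, and call the arc traversed, including its ends, a *run*. Let $h_1,\ldots,h_p$ be the numbers of holes in these $p$ runs. A hole lies in exactly those runs that start at one of the $t$ points of $P$ preceding it. Hence

$$h_1+\cdots+h_p=t(m-p). \tag{3}$$

Now count the pairs consisting of a window and a run inside it. A window with $x$ points of $P$ contains $(x-t)^+$ runs. The $k$-th run has $t+1+h_k$ points, so it lies in $g(h_k)$ windows, where $g(h)=(w-t-h)^+$. Let $\ell$ be an affine function that agrees with $g$ at $0$ and at $m-p$. Since $g$ is convex and $0\le h_k\le m-p$,

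$$\sum_W\big(|P\cap W|-t\big)^+=\sum_{k=1}^p g(h_k)\ \le\ \sum_{k=1}^p\ell(h_k). \tag{4}$$

By (3), the right side is the same for all sets of $p$ points. For an arc the holes are consecutive, so each run contains none or all of them, and (4) holds with equality. ∎

**Proof of Lemma 3.4.** Take the circle with $m=u+v\ge n$ points. The condition $u\le|i-j|\le v$ says precisely that $d(i,j)\ge u$. Thus the $(i,j)$ entry of $T$ is zero if and only if $i$ lies in the window $W_j$ of $w=2u-1<m$ points centered at $j$. For $1\le j\le m$ put

$$x_j=|P\cap W_j|,\qquad y_j=|I_p\cap W_j|.$$

Counting zeros instead of ones, we have to prove that $\sum_{j\in Q}x_j\le\sum_{j\in I_q}y_j$.

The overlap $y_j$ of the arcs $I_p$ and $W_j$ is a non-increasing function of the distance $\delta=d(j,c_p)$ between their midpoints. Indeed, by symmetry it depends only on $\delta$. When $\delta$ grows to $\delta+1\le m/2$, the window loses one point and gains one, and their respective distances from $c_p$ satisfy

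$$|\delta+1-u|\ \le\ \min\{\delta+u,\ m-\delta-u\}.$$

So if the point gained belongs to $I_p$, then so does the point lost.

The points of $I_q$ have distance at most $\frac{q-1}2$ from $c_q$, and all other points have distance at least $\frac{q+1}2$. Since $|c_p-c_q|\le\frac12$, we have $d(j,c_p)\le\frac q2$ on $I_q$ and $d(j,c_p)\ge\frac q2$ elsewhere. With $t=\min_{j\in I_q}y_j$, it follows that $y_j\ge t$ on $I_q$ and $y_j\le t$ elsewhere. Lemma 3.5 now gives

$$\sum_{j\in Q}x_j\ \le\ qt+\sum_{j=1}^m(x_j-t)^+\ \le\ qt+\sum_{j=1}^m(y_j-t)^+\ =\ \sum_{j\in I_q}y_j. \qquad ∎$$

This completes the proof of Theorems 3.1 and 2.4.

## 4 Conclusions

We have derived the theorem of Burkard, Çela, Rote and Woeginger, including its version for independent permutations, from the single count (4). The two families of extreme matrices in [2], generated by the functions called $h^\beta$ and $g^\alpha$ there, are the stripes $T^{\beta,n-\beta}$ and $T^{\alpha,\alpha}$. The first marks the pairs at distance at least $\beta$ on a circle with $n$ points. The second marks the antipodal pairs on a circle with $2\alpha$ points. Lemmas 3.8 and 3.11 of [2] are thus the same statement for circles of different sizes.

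This also explains the conditions (BEN2) and (BEN3). Every stripe with $u+v\ge n$ is benevolent: (BEN2) holds because $v\ge n/2$, and (BEN3) holds because $u\le i<n/2$ implies $u\le n-i\le v$. By Lemma 3.3, the benevolent matrices with $f(0)\le f(1)$ are therefore, up to an additive constant, exactly the non-negative combinations of matrices that mark the pairs at or beyond a given distance on some circle with at least $n$ points.
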